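\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{mydef}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\def\x{\mathbf x}\def\y{\mathbf y}\def\z{\mathbf z}
\def\uu{\mathbf u}\def\vv{\mathbf v}\def\e{\mathbf e}
\newenvironment{algo}[1]
{\par\medskip\noindent\begin{minipage}{\linewidth}\rule{\linewidth}{1pt}\par\noindent\textbf{#1}\par}
{\vspace{-8pt}\rule{\linewidth}{1pt}\end{minipage}\par\medskip}

\title{Eigenvectors of the Geometric Mean of Several Laplacians\\ from Matrix--Vector Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
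The geometric mean of two Laplacians can be used to cluster large signed networks because its eigenvectors can be computed without forming it. With three or more layers the geometric mean is the Karcher mean, which is defined only through a nonlinear matrix equation. We show that it too has a matrix-free algorithm of polynomial cost. For any number of symmetric matrices with spectra in $[1,\kappa]$, $\kappa\ge3$, we construct a random noncommutative polynomial whose expectation is exactly their Karcher mean. It gives the action of the mean on a vector, with relative root mean square error $\varepsilon$, from $\kappa^{O(1)}\varepsilon^{-2}$ matrix--vector products in expectation, whatever the size and number of the matrices. Given a threshold inside a spectral gap, the eigenvectors below it follow in nearly linear time. Already for three matrices and large $\kappa$, randomized algorithms need $\varepsilon^{-2+O(1/\log\kappa)}$ products as $\varepsilon\to0$, and deterministic ones need $\varepsilon^{-\Omega(\log\kappa)}$. Thus the exponent $2$ is optimal, and polynomial cost is impossible without randomness. We work in exact arithmetic, and our exponent of $\kappa$ is very large.
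\end{abstract}

\section{Introduction}\label{sec:intro}
A multilayer signed graph is a family of graphs on one vertex set, each recording either attraction or repulsion. Spectral methods merge the Laplacians of the layers into one matrix and embed the vertices with its first eigenvectors. The classical way of merging is to add \cite{kunegis}. For one positive and one negative layer, Mercado, Tudisco and Hein \cite{mth} showed that the geometric mean $A\#B$ finds planted clusters, in expectation, in many cases where sums do not. Although $A\#B$ is dense, they obtained its eigenvectors by a Krylov method that only multiplies and solves with $A$ and $B$. Fasi and Iannazzo \cite{fasi} treat the weighted mean of two matrices in the same spirit. These methods converge exponentially fast, and they rely on the formula $A\#B=A(A^{-1}B)^{1/2}$.

For more than two matrices no such formula is available. The standard geometric mean is then the Karcher mean \cite{moakher,bh}, and the usual algorithms for it iterate on dense matrices \cite{bini,jeuris,zhang}. Such an iteration can be unrolled so that it acts on vectors. However, each iterate then calls the previous one several times, and the cost is exponential in the number of steps. When Mercado, Gautier, Tudisco and Hein \cite{mgth} turned to multilayer graphs, they set aside means of Karcher type for lack of a closed form, and used explicit power means instead. This leaves open whether the approach of \cite{mth} scales beyond two layers.

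We answer this question at the level of complexity. Suppose the matrices have spectra in a known interval $[1,\kappa]$, with $\kappa\ge3$. Our main result, Theorem~\ref{thm:main}, is an exactly unbiased estimator of the Karcher mean that has bounded variance and uses $\kappa^{O(1)}$ matrix--vector products in expectation. The bound depends neither on the dimension nor on the number of matrices. Accuracy $\varepsilon$ therefore costs $\kappa^{O(1)}\varepsilon^{-2}$ products, and the eigenvectors below a given spectral gap can be found in nearly linear time (Theorem~\ref{thm:eig}). Two lower bounds for three matrices and large $\kappa$ complete the picture. Deterministic algorithms need $\varepsilon^{-\Omega(\log\kappa)}$ queries for small $\varepsilon$, even if they may solve linear systems (Theorem~\ref{thm:det}). Hence no deterministic Krylov method, polynomial or rational, has cost polynomial in $\kappa/\varepsilon$ with such queries. Randomized algorithms need $\varepsilon^{-2+O(1/\log\kappa)}$ products as $\varepsilon\to0$ (Theorem~\ref{thm:rand}), so no exponent below $2$ works for all $\kappa$. Our exponent of $\kappa$ is far too large for practical use, and we report no experiments.

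Several ingredients are classical. Sampling a Neumann series goes back to von Neumann and Ulam \cite{forsythe}, branching representations of nonlinear equations to McKean \cite{mckean} among others, and our implicit steps are of proximal type \cite{rockafellar}. The new point is a path to the Karcher mean along which the costs of these devices multiply to a polynomial. Lower bounds on matrix--vector products are known for problems with one matrix, such as eigenvectors \cite{simchowitz} and linear systems \cite{dem}. We borrow the Gaussian conditioning argument used in that literature.

Section~\ref{sec:graphs} fixes the Laplacians and the model of computation, and Section~\ref{sec:mean} introduces their geometric mean. Section~\ref{sec:sbm} shows that in the stochastic block model this mean has the spectral gap that our method needs. Section~\ref{sec:alg} contains the algorithm, and Section~\ref{sec:lower} the lower bounds.

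\section{Multilayer signed graph clustering}\label{sec:graphs}
\subsection{Laplacians of the layers}
Let $W_1,\dots,W_m$ be symmetric nonnegative weight matrices on $n$ vertices, with degree matrices $D_i$ and signs $s_i\in\{+1,-1\}$. Following \cite{mth}, we represent a positive layer by its normalized Laplacian $L_\sym$ and a negative layer by its normalized signless Laplacian $Q_\sym$. With a shift $\varepsilon_0\in(0,1]$ this gives
\begin{equation}\label{eq:layers}
A_i=(1+\varepsilon_0)I-s_iD_i^{-1/2}W_iD_i^{-1/2},
\end{equation}
where $D_i^{-1/2}$ is zero at isolated vertices. The matrices $A_i/\varepsilon_0$ have spectra in $[1,\kappa]$ for $\kappa=1+2/\varepsilon_0$.

\subsection{Matrix-free algorithms}
A \emph{product} is an evaluation $\x\mapsto A_i\x$ for an index and a vector of our choice. A matrix-free algorithm knows $\kappa$ and accesses the matrices through products, which it may choose adaptively. We assume exact real arithmetic, and that random indices and scalars can be drawn at unit cost. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order.

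\section{Geometric mean of several Laplacians}\label{sec:mean}
Fix positive weights $w_1,\dots,w_m$ with sum one.

\begin{mydef}[\cite{moakher,bh}]
The Karcher mean $\Lambda=\Lambda(A_1,\dots,A_m)$ of positive definite matrices is the unique positive definite solution $X$ of
\begin{equation}\label{eq:karcher}
\textstyle\sum_i w_i\log(X^{-1}A_i)=0 .
\end{equation}
\end{mydef}

For two matrices with equal weights it is $A_1\#A_2$, and for commuting matrices it is $\prod_iA_i^{w_i}$. We use the following known properties \cite{lawson,limpalfia}. The mean is monotone and jointly concave with respect to $\preceq$. For scalars $t_i>0$ and invertible $M$ it satisfies
\[
\Lambda(t_1M^TA_1M,\dots,t_mM^TA_mM)=\Big(\prod\nolimits_i t_i^{w_i}\Big)M^T\Lambda(A_1,\dots,A_m)M .
\]

\subsection{Geometric mean for multilayer clustering}
For the matrices \eqref{eq:layers} we put $L_{GM}=\Lambda(A_1,\dots,A_m)$. With one layer of each sign and equal weights, this is the operator of \cite{mth}.

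\begin{algo}{Algorithm 1: Spectral clustering with $L_{GM}$ on $m$ layers}
\begin{enumerate}\itemsep0pt
\item Find an orthonormal basis $U\in\R^{n\times k}$ for the span of the first $k$ eigenvectors of $L_{GM}$.
\item Run $k$-means on the rows of $U$.
\end{enumerate}
\end{algo}

Our subject is the first step, which is well posed under the following condition.

\begin{mydef}
Let $1\le k<n$, $\tau>0$ and $0<\Delta<1$. A positive definite matrix has a $(k,\tau,\Delta)$-gap if $k$ of its eigenvalues are at most $(1-\Delta)\tau$ and the others are at least $(1+\Delta)\tau$. We then write $\Pi$ for the spectral projector of the first $k$ eigenvalues.
\end{mydef}

\section{Stochastic block model on multilayer signed graphs}\label{sec:sbm}
Take $k$ clusters of equal size, $2\le k<n$, and $m\le n$ layers. In layer $i$ the edges, including loops, appear independently, with probability $p_i$ inside a cluster and $q_i$ between clusters. Let $d$ be the smallest expected degree of a layer, and let $\Pi_*$ project onto the span of the cluster indicators. Put
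\[
\vartheta_i=\frac{p_i-q_i}{p_i+(k-1)q_i},\qquad
\mu_1=\prod_i(1+\varepsilon_0-s_i)^{w_i},\qquad
\mu_2=\prod_i(1+\varepsilon_0-s_i\vartheta_i)^{w_i}.
\]
The hypothesis on $\mu_1,\mu_2$ below is the multilayer form of condition $E_G$ of \cite{mth}, with a margin.

\begin{thm}\label{thm:sbm}
Let $\varepsilon\in(0,1)$ and $\Delta\in(0,1/4)$, and assume $\max\{\mu_1,\mu_2\}\le(1-4\Delta)(1+\varepsilon_0)$. Let $\tau=(1-2\Delta)(1+\varepsilon_0)$. There is an absolute constant $C$ such that, if $d\ge Ck(\varepsilon\varepsilon_0\Delta)^{-2}\log n$, then with probability at least $1-1/n$ the matrix $L_{GM}$ has a $(k,\tau,\Delta)$-gap and $\|\Pi-\Pi_*\|_F\le\varepsilon$.
\end{thm}

\begin{proof}
Let $\mathcal A_i$ be the matrices \eqref{eq:layers} of the expected graphs. They commute. Their mean $\mathcal L_{GM}$ has eigenvalue $\mu_1$ on the constants, $\mu_2$ on the rest of the range of $\Pi_*$, and $1+\varepsilon_0$ on its kernel.

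By \cite[Theorem 3.1]{oliveira}, if $d$ exceeds a constant multiple of $\log n$, then $\|A_i-\mathcal A_i\|\le14\sqrt{\log(4n^3)/d}$ with probability at least $1-n^{-2}$. Call this bound $\xi\varepsilon_0$. If it holds for all $i$, then $(1-\xi)\mathcal A_i\preceq A_i\preceq(1+\xi)\mathcal A_i$. Monotonicity and homogeneity give $\|L_{GM}-\mathcal L_{GM}\|\le3\xi\le\varepsilon\Delta/\sqrt k$ for large $C$. The gap follows from Weyl's inequality, and the bound on $\Pi-\Pi_*$ from the Davis--Kahan theorem.
\end{proof}

\section{Branching method for small eigenvalues of $L_{GM}$}\label{sec:alg}
In this section $A_1,\dots,A_m$ are arbitrary symmetric matrices with $I\preceq A_i\preceq\kappa I$, where $\kappa\ge3$. The notation $O(\cdot)$ hides absolute constants only.

We move from $I$ to $\Lambda$ in $N=O(\log\kappa)$ implicit steps. The points of this path are deterministic matrices, and none of them is formed. What we pass from one point to the next is a way of sampling its resolvents without bias. When $j$ steps remain, a step multiplies the sampling cost by $O((N/j)^5)$. The total is polynomial in $\kappa$ because $N^N/N!\le e^N$.

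\subsection{Unbiased estimators of matrices}
A \emph{formula} is built by sums and products from leaves $\alpha I$ and $\alpha A_i$, with $\alpha\in\R$. Its \emph{size} is the number of leaves. By the rules $(Y+Y')\x=Y\x+Y'\x$ and $(YY')\x=Y(Y'\x)$, a formula of size $c$ is applied to a vector with at most $c$ products and $O(c)$ vector operations. For a random matrix $Y$ put
\[
\tn Y=\max\{\|\E\,Y^TY\|,\ \|\E\,YY^T\|\}^{1/2}.
\]
This is the least $b$ such that $\E\|Y\x\|^2\le b^2$ and $\E\|Y^T\x\|^2\le b^2$ for all unit vectors $\x$. In particular it is a norm, and $\|\E Y\|\le\tn Y$.

\begin{mydef}
Let $M$ be a matrix depending on the input $A_1,\dots,A_m$. An estimator of $M$ with norm $b$ and cost $c$ is a random formula $Y$ of expected size at most $c$, whose law does not depend on the input or on $n$, such that $\E Y=M$ and $\tn Y\le b$ for every admissible input.
\end{mydef}

All estimators below can be drawn in time proportional to their size. Different occurrences of an estimator in a formula always stand for independent copies.

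\begin{lemma}\label{lem:calc}
\begin{enumerate}\itemsep0pt
\item If $Y,Y'$ are independent, then $\E YY'=\E Y\,\E Y'$ and $\tn{YY'}\le\tn Y\,\tn{Y'}$.
\item If $Y$ is obtained by drawing a label $\omega$ and then $Y_\omega$, then $\tn Y^2\le\E_\omega\tn{Y_\omega}^2$.
\item The average $\bar Y$ of $r$ independent copies of $Y$ satisfies $\tn{\bar Y-\E Y}^2\le\tn Y^2/r$ and $\tn{\bar Y}^2\le\|\E Y\|^2+\tn Y^2/r$.
\item Let $\|M\|\le1-2g$ with $0<g\le1/2$, and let $|\alpha_j|\le1$. If $M$ has an estimator with norm $b\ge1$ and cost $c$, then $\sum_{j\ge0}\alpha_jM^j$ has one with norm $1/g$ and cost $O(cb^2/g^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts 1 and 2 follow by conditioning. In part 3 the cross terms between independent centered matrices vanish. For part 4, average $\lceil2b^2/g\rceil$ copies to get an estimator of $M$ with norm $1-g$. Draw $j$ with probability $g(1-g)^j$, multiply $j$ copies of this estimator, and scale by $\alpha_j/(g(1-g)^j)$. Given $j$, the norm is at most $1/g$, and $\E j\le1/g$.
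\end{proof}

For positive definite $X$ we also use the scalar product $\langle\x,\y\rangle_X=\x^TX\y$. The corresponding norms are $\|M\|_X=\|X^{1/2}MX^{-1/2}\|$ and $\tn Y_X=\tn{X^{1/2}YX^{-1/2}}$. They enter only the analysis. Lemma~\ref{lem:calc} holds for them as well, and
\begin{equation}\label{eq:frame}
\alpha X\preceq X'\preceq\beta X\quad\Longrightarrow\quad\tn Y_{X'}\le\sqrt{\beta/\alpha}\;\tn Y_X .
\end{equation}

Call a matrix \emph{cheap} if it has an estimator whose norm and cost are $\kappa^{O(1)}$. The sum and the product of two cheap matrices are cheap. So is the inverse of a cheap symmetric matrix $M$ with spectrum in $[1/b,b]$, $b=\kappa^{O(1)}$, by part 4 applied to $M^{-1}=b^{-1}\sum_j(I-M/b)^j$. We nest these rules only a bounded number of times. Finally, let $M$ be cheap, $I\preceq X\preceq\kappa I$ and $\|M\|_X\le b$, with $b\ge1$. By \eqref{eq:frame} and averaging, $M$ has an estimator with $X$-norm $2b$ and cost $\kappa^{O(1)}$.

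\subsection{A branching process for matrix equations}
Fix $X$, and let norms and adjoints refer to $\langle\cdot,\cdot\rangle_X$. Let $F$ be a map on matrices that is homogeneous of degree $j\ge0$. A \emph{sampler} for $F$ is a random tuple of formulas $(Y_0,\dots,Y_j)$, with law independent of the input, such that
\[
F(S)=\E\,[Y_0SY_1\cdots SY_j]\qquad\text{for all }S.
\]
Its cost is its expected total size. It has \emph{bound} $b$ if $\tn{Y_0Z_1Y_1\cdots Z_jY_j}\le b\prod_h\tn{Z_h}$ whenever the $Z_h$ are independent of each other and of the tuple. Samplers of the same degree with bounds $b_1,\dots,b_r$ give a sampler of the sum with bound $b=\sum b_h$: choose the $h$-th with probability $b_h/b$ and scale it by $b/b_h$.

Let $0<g\le1/4$. We want to solve
\begin{equation}\label{eq:fix}
\textstyle S=P(S)+\sum_{j\ge0}F_j(S),
\end{equation}
where $P$ is linear and $F_j$ has degree $j$. Put $\pi_j=\frac34\,4^{-j}$.

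\begin{algo}{Algorithm 2: Branching estimator $\hat S$ for \eqref{eq:fix}}
\begin{enumerate}\itemsep0pt
\item Choose the term $P$ with probability $1-g$, or the term $F_j$ with probability $g\pi_j$.
\item Draw $(Y_0,\dots,Y_j)$ from its sampler, where $j=1$ for $P$.
\item Obtain $Z_1,\dots,Z_j$ by independent recursive calls.
\item Return $Y_0Z_1Y_1\cdots Z_jY_j$, divided by the probability of the choice in step 1.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:branch}
Suppose that $P$ and all $F_j$ preserve self-adjointness and have samplers with bounds
\[
1-g\ \text{ for }P,\qquad 2^{-10}g^2\ \text{ for }F_0\text{ and }F_1,\qquad 8^j\ \text{ for }F_j,\ j\ge2 .
\]
Suppose that the samplers of degree $j$ cost at most $(j+1)c$. Then $\hat S$ has norm at most $g/512$ and cost $O(c/g)$, and $\E\hat S$ is a self-adjoint solution of \eqref{eq:fix}.
\end{lemma}

\begin{proof}
The calls form a Galton--Watson tree with mean offspring $1-g+g\sum_jj\pi_j=1-2g/3$. The tree is almost surely finite, and its expected size is $3/(2g)$. Given that it occurs, each call adds $O(c)$ to the expected size of the formula. This proves the bound on the cost.

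Let $\hat S_h$ be the result when the calls at depth $h$ return zero, so that $\hat S_0=0$. Put $r=g/512$, and let $b_j$ be the bound of $F_j$. If $\tn{\hat S_h}\le r$, then
\[
\tn{\hat S_{h+1}}^2\le(1-g)r^2+\frac1g\sum_{j\ge0}\frac{b_j^2r^{2j}}{\pi_j}.
\]
In the sum, the term $j=0$ equals $g^2r^2/3$, and the term $j=1$ is below $g^2r^2/6$. The other terms add up to $\frac43(16r)^4/(1-256r^2)\le g^2r^2/2$. Hence $\tn{\hat S_{h+1}}\le r$, and this bound holds for all $h$.

Every recursive call appears as a factor. So $\hat S_h$ equals $\hat S$ if the tree has no node at depth $h$, and is zero otherwise. Monotone convergence gives $\tn{\hat S}\le r$, and then $\E\hat S_h\to\E\hat S$. By independence,
\[
\textstyle\E\hat S_{h+1}=P(\E\hat S_h)+\sum_jF_j(\E\hat S_h).
\]
Thus all $\E\hat S_h$ are self-adjoint. The series converges uniformly on $\|S\|\le r$, so the limit solves \eqref{eq:fix}.
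\end{proof}

\subsection{Implicit steps for the Karcher equation}
Put
\[
\ell=\lceil2^{20}\log\kappa\rceil,\qquad\theta=1/\ell,\qquad\eta=e^{-\ell},\qquad\text{so that}\quad\kappa\eta\le2^{-23}\theta .
\]
Let $\omega=(i,u)$, where $i$ has law $w$ and $u$ is independent and uniform on $[-\ell,\ell]$. Let $s$ be independent and uniform on $[0,\eta]$. Define $B_\omega=e^uA_i$ and
\begin{align*}
T_\omega(X)&=(X+B_\omega)^{-1}X,\qquad\qquad G(X)=I-2\,\E_\omega T_\omega(X),\\
J(X)&=\theta\eta\;\E_{i,s}\big[(X+sA_i)^{-1}A_i-(A_i+sX)^{-1}X\big].
\end{align*}
These matrices are self-adjoint for $\langle\cdot,\cdot\rangle_X$, and $T_\omega(X)$ has its spectrum in $(0,1)$. For $x>0$, direct integration gives
\[
\log x=\int_{-\ell}^{\ell}\Big(\frac12-\frac1{1+e^ux}\Big)du+\int_0^\eta\Big(\frac x{1+sx}-\frac1{x+s}\Big)ds .
\]
Applying this to $X^{-1}A_i$ we get
\begin{equation}\label{eq:split}
\textstyle\theta\sum_iw_i\log(X^{-1}A_i)=G(X)+J(X).
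\end{equation}
The equation $G(X)=0$ is that of the $S$-divergence mean \cite{sra} of the matrices $B_\omega$. The term $J$ is a small correction: if $I\preceq X\preceq\kappa I$, then $\|J(X)\|_X\le\theta\eta\kappa$.

We need one more scalar estimate. For $t=(1+e^ux)^{-1}$ with $x\in[1/(2\kappa),2\kappa]$,
\[
\E_u\,t(1-t)=\frac\theta2\Big(\frac1{1+\eta x}-\frac1{1+x/\eta}\Big)\ge\frac\theta2(1-4\eta\kappa)\ge\frac\theta4 .
\]
Hence, for $I\preceq X\preceq\kappa I$ and $\alpha\in[1/2,2]$, in the order defined by $\langle\cdot,\cdot\rangle_X$,
\begin{equation}\label{eq:curv}
\E_\omega\,T_\omega(\alpha X)\big(I-T_\omega(\alpha X)\big)\succeq\tfrac\theta4I .
\end{equation}

\begin{lemma}\label{lem:step}
Let $I\preceq X\preceq\kappa I$, $\rho\in[0,1]$, $\zeta\in\{0,1\}$ and $g=(\rho+\theta)/8$, and assume $\|G(X)\|_X\le2^{-13}g^2$. Suppose that every $T_\omega(X)$ has an estimator with $X$-norm $2$ and cost $c$. If $\zeta=1$, suppose also that for all $i,s$ the matrices
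\[
M=X^{-1}A_i,\qquad K=(I+sM)^{-1},\qquad K'=(M+sI)^{-1}
\]
have estimators with cost $c$ and $X$-norms $2\kappa$, $2$ and $2\kappa$, respectively. Then there is a symmetric positive definite $X'=X(I+S)$ with
\begin{equation}\label{eq:step}
G(X')+\zeta J(X')=\rho S .
\end{equation}
Moreover $S$ has an estimator with $X$-norm $2^{-11}$, and every $T_\omega(X')$ has one with $X'$-norm $2$, each with cost $O(cg^{-5})$.
\end{lemma}

\begin{proof}
Norms and adjoints refer to $X$ until the last paragraph. Write $T=T_\omega(X)$, $C=I-2T$ and $G=G(X)=\E C$.

\emph{The equation as a series.} For $\|S\|\le1/2$ we have $(X'+B_\omega)^{-1}X=\sum_j(-TS)^jT$. Also $J(X')(I+S)^{-1}$ equals
\[
\theta\eta\,\E\big[(I+S+sM)^{-1}M(I+S)^{-1}-(M+sI+sS)^{-1}\big],
\]
whose part of degree $j$ in $S$ is
\[
J_j(S)=(-1)^j\theta\eta\;\E\Big[\sum_{h=0}^j(KS)^hKMS^{j-h}-(sK'S)^jK'\Big].
\]
After multiplication on the right by $(I+S)^{-1}$, equation \eqref{eq:step} reads
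\[
(1+\rho)(I+S)^{-1}-\rho I-2\,\E\sum_{j\ge0}(-TS)^jT+\zeta\sum_{j\ge0}J_j(S)=0 .
\]
Since $4\,\E[TST]=S-GS-SG+\E[CSC]$, this is \eqref{eq:fix} with $a=1/(1+2\rho)$ and
\begin{gather*}
P(S)=a\,\E[CSC],\qquad F_0=2a(G+\zeta J_0),\qquad F_1(S)=a\big(2\zeta J_1(S)-GS-SG\big),\\
F_j(S)=2a(-1)^j\big((1+\rho)S^j-2\,\E[(TS)^jT]\big)+2a\zeta J_j(S)\qquad(j\ge2).
\end{gather*}
These maps preserve self-adjointness. For $J_j$ this holds because $J(X')X'^{-1}$ is symmetric when $X'$ is. Then $J(X')(I+S)^{-1}=J(X')X'^{-1}X$ is self-adjoint for all small self-adjoint $S$, and so is each of its homogeneous parts.

\emph{The sampler for $P$.} Draw $\omega$. Let $\hat C,\hat C'$ be two conditionally independent estimators of $C$, each made from an average of $\lceil16/g\rceil$ estimators of $T$. Given $\omega$, they satisfy $\tn{\hat C-C}^2\le g$. We have $\|C\|\le1$, and $\E C^2=I-4\,\E\,T(I-T)\preceq(1-\theta)I$ by \eqref{eq:curv}. So for a unit vector $\x$ and an independent $Z$,
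\[
\E\|\hat CZ\hat C'\x\|^2\le(1+g)\tn Z^2\,\E\|\hat C'\x\|^2\le(1+g)(1-\theta+g)\tn Z^2 ,
\]
and the same holds for the adjoint. Thus $(a\hat C,\hat C')$ has bound $a(1-\theta/2+g)$. This is at most $1-g$, because $2g(1+\rho)\le4g\le2\rho+\theta/2$.

\emph{The other samplers.} Average $O(g^{-4})$ estimators of $I-2T_\omega$, each with a fresh $\omega$. This gives an estimator of $G$ with norm $2^{-12}g^2$. The terms with $G$ therefore contribute at most $2^{-11}g^2$ to each of the bounds of $F_0$ and $F_1$. For the remaining monomials, draw their label and replace each coefficient by an independent estimator. Then $\E[(TS)^jT]$ has bound $2^{j+1}$, and $2J_j$ has bound
\[
2\theta\eta\Big(2\kappa\sum_{h=0}^j2^{h+1}+2\kappa(2\kappa\eta)^j\Big)\le20\,\theta\eta\kappa\,2^j\le2^{j-12}g^2 .
\]
So $F_0$ and $F_1$ have bound $2^{-10}g^2$, and $F_j$ has bound $4+9\cdot2^j\le8^j$ for $j\ge2$. The samplers of degree $j$ cost $O((j+1)cg^{-4})$. Lemma~\ref{lem:branch} gives a self-adjoint solution $S$, and an estimator of it with norm $g/512\le2^{-11}$ and cost $O(cg^{-5})$. In particular $X'$ is symmetric and positive definite.

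\emph{The new resolvents.} We have $T_\omega(X')=\sum_j(-TS)^jT(I+S)$. Draw $j$ with probability $2^{-j-1}$, replace each factor of the $j$-th term by an independent estimator, and scale by $2^{j+1}$. The result has $X$-norm at most $5$ and cost $O(cg^{-5})$. By \eqref{eq:frame} its $X'$-norm is at most $10$. Since $\|T_\omega(X')\|_{X'}\le1$, the average of $34$ copies has $X'$-norm at most $2$.
\end{proof}

In the early steps the relative decrease of the residual is only of order $\theta$, which a Taylor estimate would not detect. We use a maximum principle instead.

\begin{lemma}\label{lem:progress}
In Lemma~\ref{lem:step} let $\zeta=0$ and $\rho>0$. Then $I\preceq X'\preceq\kappa I$ and
\[
\|G(X')\|_{X'}\le\frac{\rho}{\rho+\theta/4}\,\|G(X)\|_X .
\]
\end{lemma}

\begin{proof}
Equation \eqref{eq:step} says that $(1+\rho)X'^{-1}=2\,\E(X'+B_\omega)^{-1}+\rho X^{-1}$. Note that $\E(1+e^u)^{-1}=1/2$. If the largest eigenvalue $\lambda$ of $X'$ exceeded $\kappa$, the right side would be at least $(1/\lambda+\rho/\kappa)I$. But the left side has the smaller eigenvalue $(1+\rho)/\lambda$. So $X'\preceq\kappa I$, and the same argument gives $X'\succeq I$.

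Let $\sigma$ be an eigenvalue of $S$ of largest modulus, with eigenvector $\vv$ normalized by $\vv^TX\vv=1$. Put $\alpha=1+\sigma$ and $\y=X'\vv=\alpha X\vv$. Suppose that $\sigma\ge0$. Then $X'\preceq\alpha X$, and therefore
\begin{align*}
\rho\sigma\alpha=\vv^TX'G(X')\vv&=\alpha-2\,\E\,\y^T(X'+B_\omega)^{-1}\y\\
&\le\alpha-2\,\E\,\y^T(\alpha X+B_\omega)^{-1}\y=\alpha\,\langle\vv,G(\alpha X)\vv\rangle_X .
\end{align*}
The derivative of $T_\omega(\alpha X)$ with respect to $\log\alpha$ is $T_\omega(\alpha X)(I-T_\omega(\alpha X))$. Integrating \eqref{eq:curv} gives $\langle\vv,G(\alpha X)\vv\rangle_X\le\langle\vv,G(X)\vv\rangle_X-\frac\theta2\log\alpha$. If $\sigma<0$, then $X'\succeq\alpha X$ and both inequalities are reversed. In either case
\[
\rho|\sigma|+\tfrac\theta2|\log(1+\sigma)|\le\|G(X)\|_X .
\]
Since $|\log(1+\sigma)|\ge|\sigma|/2$, we get $|\sigma|\le\|G(X)\|_X/(\rho+\theta/4)$. Finally, $G(X')=\rho S$ is self-adjoint for $X'$, so its $X'$-norm is its spectral radius $\rho|\sigma|$.
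\end{proof}

\subsection{On the cost of the whole path}

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. For every $\kappa\ge3$ and all weights $w_1,\dots,w_m$ there is a random formula $Y$ of expected size at most $\kappa^C$ such that, in every dimension and for all $I\preceq A_1,\dots,A_m\preceq\kappa I$,
\[
\E\,Y=\Lambda(A_1,\dots,A_m)\qquad\text{and}\qquad\tn{Y-\Lambda}\le1 .
\]
Consequently, for every $\x$ and $\varepsilon>0$, an expected number of at most $\kappa^C\lceil\varepsilon^{-2}\rceil$ products gives a vector $\y$ with $\E\y=\Lambda\x$ and $\E\|\y-\Lambda\x\|^2\le\varepsilon^2\|\Lambda\x\|^2$.
\end{thm}

\begin{proof}
Let $N=16\ell$. We construct $X_N=I,X_{N-1},\dots,X_2$ with
\begin{equation}\label{eq:inv}
I\preceq X_j\preceq\kappa I,\qquad\|G(X_j)\|_{X_j}\le2^{-19}(j/N)^2,
\end{equation}
such that every $T_\omega(X_j)$ has an estimator with $X_j$-norm $2$ and some cost $c_j$.

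For $j=N$, \eqref{eq:split} gives $\|G(I)\|\le\theta(\log\kappa+\eta\kappa)\le2^{-19}$. The matrices $T_\omega(I)=(I+e^uA_i)^{-1}$ are cheap uniformly in $\omega$, because $e^\ell=\kappa^{O(1)}$. So $c_N=\kappa^{O(1)}$.

Given $X_j$ with $j\ge3$, apply Lemma~\ref{lem:step} with $\zeta=0$ and $\rho=j/N$. Its hypothesis holds since $2^{-19}\rho^2\le2^{-13}g^2$. Call the result $X_{j-1}$. As $\theta/4=4/N$, Lemma~\ref{lem:progress} shows that the residual shrinks by the factor $j/(j+4)$. For $j\ge3$ we have $j^3\le(j-1)^2(j+4)$, so \eqref{eq:inv} holds for $j-1$. The costs satisfy $c_{j-1}\le C_0(N/j)^5c_j$ with an absolute constant $C_0\ge1$. Hence
\[
c_2\le c_N\,C_0^N\,(N^N/N!)^5\le c_N\,(C_0e^5)^N=\kappa^{O(1)} .
\]

Let $X=X_2$. By \eqref{eq:frame}, each $T_\omega(X)$ is cheap. Taking $\omega=(1,0)$, we see that $(X+A_1)^{-1}=(I-T_\omega(X))A_1^{-1}$ is cheap, and so is $X$. It follows that
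\[
M=X^{-1}A_i,\qquad K=(X+sA_i)^{-1}X,\qquad K'=(A_i+sX)^{-1}X
\]
are cheap, uniformly in $i$ and $s$. Their $X$-norms are at most $\kappa$, $1$ and $\kappa$. Since $2/N\le\theta$, we may apply Lemma~\ref{lem:step} once more, now with $\zeta=1$, $\rho=0$ and $c=\kappa^{O(1)}$. It gives a cheap positive definite matrix $X'=X(I+S)$ with $G(X')+J(X')=0$. By \eqref{eq:split}, $X'$ solves \eqref{eq:karcher}, so $X'=\Lambda$.

The average $Y$ of $\kappa^{O(1)}$ estimators of $\Lambda$ satisfies $\tn{Y-\Lambda}\le1$. For the last claim, average $\lceil\varepsilon^{-2}\rceil$ copies of $Y\x$ and use $\Lambda\succeq I$.
\end{proof}

\subsection{Power method with an unbiased projector}
We now run a noisy power method, in the spirit of \cite{hardt}. A random start has overlap only about $n^{-1/2}$ with the wanted subspace, and we cannot afford noise that small. The bound on $\E YY^T$ in the definition of $\tn\cdot$ makes this unnecessary.

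\begin{thm}\label{thm:eig}
Let $I\preceq A_i\preceq\kappa I$ with $\kappa\ge3$, and suppose that $\Lambda$ has a $(k,\tau,\Delta)$-gap with $k,\tau,\Delta$ given. For $\varepsilon\in(0,1)$ one can compute $U\in\R^{n\times k}$ with orthonormal columns such that $\|UU^T-\Pi\|_F\le\varepsilon$ with probability at least $9/10$. The expected number of products and vector operations is
\[
(\kappa/\Delta)^{O(1)}\,k^2\,\varepsilon^{-2}\log^2n .
\]
\end{thm}

\begin{proof}
We have $1\le\tau\le\kappa$, so the eigenvalues of $M=(\Lambda-\tau I)/\kappa$ have modulus in $[\Delta/\kappa,1]$. Thus
\[
I-2\Pi=M(M^2)^{-1/2}=M\sum_{j\ge0}\binom{2j}j4^{-j}(I-M^2)^j .
\]
By Theorem~\ref{thm:main} and Lemma~\ref{lem:calc}, $\Pi$ has an estimator with norm and cost $(\kappa/\Delta)^{O(1)}$. Let $h=1+\lceil\log_2n\rceil$ and $\delta=\varepsilon^2/(5000kh)$. By averaging we get independent estimators $Y_1,\dots,Y_h$ of $\Pi$ with $\tn{Y_t-\Pi}^2\le\delta$, each with cost $(\kappa/\Delta)^{O(1)}/\delta$.

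Put $Z_0=I$ and $Z_t=Y_tZ_{t-1}$. Then $\E\|\Pi Z_t\|_F^2=\E\|Z_t^T\Pi\|_F^2\le k(1+\delta)^t$. Hence
\[
\E\|Z_t\|_F^2=\E\|\Pi Z_{t-1}\|_F^2+\E\|(Y_t-\Pi)Z_{t-1}\|_F^2\le k(1+\delta)^{t-1}+\delta\,\E\|Z_{t-1}\|_F^2 .
\]
Since $Z=Z_h$ has expectation $\Pi$,
\[
\E\|Z-\Pi\|_F^2\le\frac{k(1+\delta)^h}{1-\delta}+n\delta^h-k\le7kh\delta .
\]

Draw a standard Gaussian matrix $\Omega\in\R^{n\times r}$ with $r=100k$, and let $U$ consist of $k$ leading left singular vectors of $Z\Omega$. This has the stated cost. By the standard bound for Gaussian matrices, the $k$-th singular value of $\Pi\Omega$ is at least $\sqrt r-5\sqrt k=\sqrt r/2$ with probability at least $1-e^{-8}$. As $UU^TZ\Omega$ is a best approximation of rank $k$ to $Z\Omega$, we have $\|(I-UU^T)\Pi\Omega\|_F\le2\|(Z-\Pi)\Omega\|_F$. On the event above, therefore,
\[
\|UU^T-\Pi\|_F^2=2\|(I-UU^T)\Pi\|_F^2\le\frac{32}r\|(Z-\Pi)\Omega\|_F^2 .
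\]
The right side has expectation at most $224kh\delta<\varepsilon^2/20$, and Markov's inequality concludes the proof.
\end{proof}

Combining Theorems~\ref{thm:sbm} and \ref{thm:eig} gives the following.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:sbm}, with $k$ and $\Delta$ known, one can compute $U$ with $\|UU^T-\Pi_*\|_F\le2\varepsilon$ with probability at least $9/10-1/n$. After reading the graphs, the expected time is $(3/(\varepsilon_0\Delta))^{O(1)}k^2\varepsilon^{-2}(n+e_{\max})\log^2n$, where $e_{\max}$ is the largest number of edges in a layer.
\end{corollary}

\section{Lower bounds for three matrices}\label{sec:lower}
Let $m=3$, with equal weights. The inputs are arbitrary symmetric matrices with spectra in $[1,\kappa]$, and they need not be Laplacians. We consider two problems.
\begin{itemize}\itemsep0pt
\item[(P)] Given $\x$, find $\y$ with $\|\y-\Lambda\x\|\le\varepsilon\|\Lambda\x\|$.
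\item[(E)] Given $\tau$ such that $\Lambda$ has a $(1,\tau,\frac1{10})$-gap, find a unit vector $\uu$ with $\|\uu\uu^T-\Pi\|_F\le\varepsilon$.
\end{itemize}
Both are invariant under scaling, so any known interval with ratio $\kappa$ may replace $[1,\kappa]$. We show that the derivative of the mean can spread a perturbation along a random walk on an expander. A few queries then see only a small part of it.

\subsection{The hard instance}
For a prime $p\equiv1\pmod4$ let $\Gamma=\mathrm{PSL}_2(\mathbb F_p)$ and $n=|\Gamma|$. Since $-1$ is a square modulo $p$, the projective classes of
\[
a=\begin{pmatrix}-1&0\\0&1\end{pmatrix},\qquad b=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad c=\begin{pmatrix}-1&1\\0&1\end{pmatrix}
\]
belong to $\Gamma$. They are involutions, and $a$ commutes with $b$. The products $ca$ and $ab$ are the images of the standard generators of $\mathrm{SL}_2(\mathbb Z)$. By Selberg's theorem, the Cayley graphs for these generators have a spectral gap bounded below independently of $p$ \cite[Section 4.4]{lubotzky}. Hence there is an absolute constant $\gamma_0>0$ such that, in every orthogonal representation of $\Gamma$,
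\begin{equation}\label{eq:selberg}
\textstyle\sum_{s\in\{a,b,c\}}\|s\xi-\xi\|^2\ge\gamma_0\|\xi\|^2\qquad\text{for all $\xi$ orthogonal to the invariant vectors.}
\end{equation}

Let $\Gamma$ act on $\R^\Gamma=\R^n$ by left translations, and let $\vv$ be the basis vector of the identity. Put $L=\frac18\log(\kappa/2)$ and $\gamma=\gamma_0L/48$. We take $\kappa\ge\kappa_0$, where the absolute constant $\kappa_0$ ensures $L\ge2$ and $\gamma\ge4$. Define
\[
H_1=L(a+2b),\qquad H_2=Lc,\qquad H_3=-H_1-H_2,\qquad A_i=e^{H_i}.
\]
Then $\|H_i\|\le4L$ and $\Lambda(A_1,A_2,A_3)=I$. For symmetric $E$ and $|t|\,\|E\|\le1/2$ let
\[
A_2(t)=A_2^{1/2}(I+tE)A_2^{1/2},\qquad f(t)=\Lambda(A_1,A_2(t),A_3).
\]
For a unit vector $\z$ let $W_\z=(I-\frac12\z\z^T)^{1/2}$. All these inputs have spectra in $[e^{-4L}/2,e^{4L}]$, even after a congruence by $W_\z$. This interval has ratio $\kappa$.

Write $\ad H$ for the map $Z\mapsto HZ-ZH$, and put
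\[
\varphi(x)=\frac x2\coth\frac x2,\qquad\psi(x)=\frac{x/2}{\sinh(x/2)},\qquad
\Phi=\frac13\sum_{i=1}^3\varphi(\ad H_i),\qquad\mathcal D=\Phi^{-1}\psi(\ad H_2).
\]
In an eigenbasis of $H$, with eigenvalues $h_j$, the map $\varphi(\ad H)$ multiplies the entry $(j,l)$ by $\varphi(h_j-h_l)\ge1$. We have
\[
\varphi(x)-1=2\sum_{j\ge1}\Big(1-\frac1{1+x^2/(2\pi j)^2}\Big),
\]
and $1/(1+x^2)$ is a positive definite function. So $e^{-t(\varphi-1)}$ is positive definite for $t\ge0$; see \cite[Chapter 5]{bhatia} for this technique. By the Schur product theorem and the Trotter formula, the maps $\mathcal T_t=e^{-t(\Phi-1)}$ are completely positive, unital and trace preserving. The same holds for $\Phi^{-1}=\int_0^\infty e^{-t}\mathcal T_t\,dt$. It also holds for $\mathcal D$ and its adjoint $\mathcal D^*$, because
\begin{equation}\label{eq:psi}
\psi(\ad H_2)Z=\alpha Z+(1-\alpha)\,cZc,\qquad\alpha=\tfrac12\big(1+\psi(2L)\big)\in[\tfrac12,1].
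\end{equation}
These maps are contractions in the spectral and Frobenius norms.

\begin{lemma}\label{lem:deriv}
We have $f'(0)=\frac13\mathcal D(E)$. If $\|E\|\le3$, then $f$ extends holomorphically, with $\|f\|\le2$, to a disc around $0$ whose radius depends only on $\kappa$.
\end{lemma}

\begin{proof}
Let $\mathcal F(t,Y)=\log(YA_1)+\log(YA_2(t))+\log(YA_3)$ for complex $t$ and $Y$. By the Cauchy integral for the logarithm, $\mathcal F$ is holomorphic and bounded near $(0,I)$, with radius and bound depending only on $\kappa$. By the divided difference formula, the derivative of $\log(Ye^H)$ at $Y=I$ is the function $x/(e^x-1)=\varphi(x)-x/2$ applied to $\ad H$. Since $\sum H_i=0$, we get $\partial_Y\mathcal F(0,I)=3\Phi$. The same formula gives $\partial_t\mathcal F(0,I)=\psi(\ad H_2)E$.

Since $\Phi^{-1}$ is a contraction, Cauchy's estimates give $r_1\le1/2$ and $r_2>0$, depending only on $\kappa$, such that $Y\mapsto Y-\frac13\Phi^{-1}\mathcal F(t,Y)$ is a strict contraction of the ball $\|Y-I\|\le r_1$ into itself for $|t|\le r_2$. Its fixed point is holomorphic in $t$. For small real $t$, the matrix $f(t)^{-1}$ lies in this ball by monotonicity, so it is the fixed point. Implicit differentiation gives $f'(0)$.
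\end{proof}

The matrix $\Sigma=\mathcal D^*(\vv\vv^T)$ is positive semidefinite with trace one. Let $\lambda_1(\Sigma)\ge\lambda_2(\Sigma)\ge\cdots$ be its eigenvalues. They decay almost as slowly as a finite trace allows.

\begin{lemma}\label{lem:tail}
Let $1\le q\le n/4$. Then $\sum_{j>q}\lambda_j(\Sigma)\ge\frac14(16q)^{-1/(2\gamma)}$. If moreover $q$ exceeds a constant depending only on $\kappa$, then $\lambda_q(\Sigma)\ge q^{-1-1/\gamma}$.
\end{lemma}

\begin{proof}
Let $N_t=\mathcal T_t(\vv\vv^T)$. By \eqref{eq:psi},
\begin{equation}\label{eq:mix}
\textstyle\Sigma\succeq\frac12\int_0^\infty e^{-t}N_t\,dt .
\end{equation}
For a matrix $Z$ and $i=1,2$, let $Z_i$ be its block diagonal part with respect to the eigenspaces of $H_i$. Then $Z_1$ commutes with $a$ and $b$, and $Z_2$ commutes with $c$. Distinct eigenvalues of $H_1$, or of $H_2$, differ by at least $2L$, and $\varphi(2L)-1\ge L/2$. So
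\[
\langle Z,(\Phi-1)Z\rangle\ge\frac L6\big(\|Z-Z_1\|_F^2+\|Z-Z_2\|_F^2\big)\ge\frac L{48}\sum_{s\in\{a,b,c\}}\|sZs-Z\|_F^2 .
\]
Apply \eqref{eq:selberg} to the action of $\Gamma$ on matrices by conjugation. The self-adjoint map $\Phi-1$ vanishes on the invariant matrices, and it is at least $\gamma$ on their orthogonal complement. The invariant part of $\vv\vv^T$ is $I/n$. Hence $\|N_t-I/n\|_F\le e^{-\gamma t}$.

Let $\mathsf S_q(Z)=\max\{\tr(BZ):0\preceq B\preceq I,\ \tr B\le q\}$. For $Z\succeq0$ this is the sum of the $q$ largest eigenvalues. It is convex and monotone, and $\mathcal T_t$ does not increase it. We have
\[
\mathsf S_q(N_t)\le q/n+\sqrt q\,e^{-\gamma t}\le1/2\qquad\text{for }t\ge t_*=\log(16q)/(2\gamma).
\]
By \eqref{eq:mix}, the trace of $\Sigma$ outside any subspace of dimension $q$ is at least $e^{-t_*}/4$. This is the first claim.

For the second claim we show that the mass of $N_t$ cannot jump far past the index $q$ in one unit of time. Constants $B,B'$ depend only on $\kappa$. Let $\mathcal M=\int_1^2\mathcal T_s\,ds$. As $\varphi$ is analytic in a strip, its Chebyshev expansion on $[-4L,4L]$ has the form $\varphi(x-y)=\sum_{j\ge0}p_j(x)g_j(y)$, with $|p_j|\le1$ and $|g_j|\le Be^{-j/B}$ on that interval. Thus $\varphi(\ad H_i)Z=\sum_jp_j(H_i)Zg_j(H_i)$. Keep $d$ terms of these three series, and replace $e^{-s\Phi}$ by its Taylor polynomial of degree $d$. This approximates $\mathcal M$ within $B'e^{-d/B'}$, as an operator for the trace norm, by a map that multiplies ranks by at most $R=(3d)^{d+1}$. Let $t_0=\lceil t_*\rceil$. We can make the error at most $1/(4t_0)$ with $d=O_\kappa(\log\log q)$. Then $R=q^{o(1)}$ as $q\to\infty$, uniformly in $n$.

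Since $\mathsf S_q(N_0)=1$ and $\mathsf S_q(N_{t_0})\le1/2$, some integer $0\le t<t_0$ satisfies $\mathsf S_q(N_t)-\mathsf S_q(N_{t+1})\ge1/(2t_0)$. Put $\bar N=\mathcal M(N_t)=\int_1^2N_{t+s}\,ds$, so that $\mathsf S_q(\bar N)\le\mathsf S_q(N_{t+1})$. Let $Z$ be the part of $N_t$ belonging to its $q$ largest eigenvalues. The matrix $\mathcal M(Z)$ satisfies $0\preceq\mathcal M(Z)\preceq\bar N$ and has trace $\mathsf S_q(N_t)$. In the trace norm it is within $1/(4t_0)$ of a matrix of rank at most $Rq$. Therefore
\[
\mathsf S_{Rq}(\bar N)\ge\mathsf S_q(N_t)-\frac1{4t_0}\ge\mathsf S_q(\bar N)+\frac1{4t_0},
\]
and so $\lambda_q(\bar N)\ge1/(4t_0Rq)$. By \eqref{eq:mix}, $\Sigma\succeq\frac12e^{-t_0-1}\bar N$. This gives $\lambda_q(\Sigma)\ge q^{-1-1/(2\gamma)-o(1)}$.
\end{proof}

\subsection{Deterministic algorithms}
Here a \emph{query} is either a product, or the exact solution of a linear system whose matrix is a nonzero nonnegative combination of the inputs.

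\begin{thm}\label{thm:det}
There is an absolute constant $c_1>0$ such that, for $\kappa\ge\kappa_0$ and $0<\varepsilon\le1/144$, there is a dimension in which every deterministic algorithm for \textup{(P)} needs at least
\[
\tfrac1{16}\,(144\,\varepsilon)^{-c_1\log\kappa}
\]
queries on some input. The same holds for \textup{(E)}.
\end{thm}

\begin{proof}
Take $n\ge(144\varepsilon)^{-2\gamma}$. An algorithm without queries cannot succeed, so suppose that it makes $q\ge1$ queries. We show that $16q\ge(144\varepsilon)^{-2\gamma}$, and we may assume $q\le n/4$.

For (P), run the algorithm on $(A_1,A_2,A_3)$ and $\x=\vv$. Let $\x_j$ be the argument of the $j$-th query if it is a product, and its answer if it is a linear system. Let $P$ be the orthogonal projector onto the complement of the vectors $A_2^{1/2}\x_j$, and take $E=-P$. Then $A_2(1/2)\x_j=A_2\x_j$ for all $j$. So the algorithm gives the same output when $A_2$ is replaced by $A_2(1/2)$. The new mean $\Lambda'=f(1/2)$ satisfies $2^{-1/3}I\preceq\Lambda'\preceq I$. By concavity and Lemma~\ref{lem:deriv}, $\Lambda'\preceq I-\frac16\mathcal D(P)$. Lemma~\ref{lem:tail} then gives
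\[
\beta:=1-\vv^T\Lambda'\vv\ge\tfrac16\tr(P\Sigma)\ge\tfrac1{24}(16q)^{-1/(2\gamma)} .
\]
Correctness on both inputs requires $2\varepsilon\ge\beta$.

For (E), let $\z_\pm=(\vv,\pm\vv)/\sqrt2\in\R^{2n}$ and $W=W_{\z_+}$, and run the algorithm on the matrices $W(A_i\oplus A_i)W$. Their mean is $W^2$, with first eigenvector $\z_+$. Change the first copy of $A_2$ as above, using the first blocks of the vectors $W\x_j$. The answers stay the same, and the mean becomes $M=W(\Lambda'\oplus I)W$. Both means have a $(1,\frac58,\frac1{10})$-gap. Let $\lambda$ be the first eigenvalue of $M$, and $\Pi$ its projector. Then
\[
\frac{\beta}{2\sqrt2}=|\z_-^TM\z_+|=|\z_-^T(M-\lambda I)(I-\Pi)\z_+|\le\|\z_+\z_+^T-\Pi\|_F\le2\varepsilon .
\]
In both problems $6\varepsilon\ge\beta$, which proves the claim. Finally, $2\gamma\ge c_1\log\kappa$ for a suitable $c_1$.
\end{proof}

For $\varepsilon=1/\kappa$ the bound is $\kappa^{\Omega(\log\kappa)}$, whereas Theorem~\ref{thm:main} uses $\kappa^{O(1)}$ products.

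\subsection{Randomized algorithms}

\begin{thm}\label{thm:rand}
There is an absolute constant $C_1$ with the following property. Fix $\kappa\ge\kappa_0$. For all sufficiently small $\varepsilon$ there is a dimension $n\le\varepsilon^{-7}$ in which every randomized algorithm that solves \textup{(P)} with probability at least $2/3$ on each input needs at least
\[
\varepsilon^{-2+C_1/\log\kappa}
\]
products in the worst case. The same holds for \textup{(E)}.
\end{thm}

\begin{proof}
In this proof implied constants depend only on $\kappa$. For small $\varepsilon$ we can choose $p$ with $\varepsilon^{-6}\le n\le\varepsilon^{-7}$. Suppose that an algorithm uses at most $q=\lceil\varepsilon^{-2+7/\gamma}\rceil$ products. We derive a contradiction as $\varepsilon\to0$. Let $E=(\Omega+\Omega^T)/\sqrt{2n}$, where $\Omega$ is a standard Gaussian $n\times n$ matrix. With probability tending to one, $\|E\|\le3$.

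\emph{Reduction to a linear problem.} Let $r=\lceil\gamma\rceil$ and $h=\varepsilon^{1/(r+1)}$. For (P), run the algorithm independently on $(A_1,A_2(t),A_3)$ and $\vv$ for $t=h,2h,\dots,rh$. If $\|E\|\le3$, all runs succeed with probability at least $(2/3)^r$. They give $f(t)\vv$ within $O(\varepsilon)$, and $f(0)\vv=\vv$ is known. Differentiate the interpolating polynomial at $0$. By Lemma~\ref{lem:deriv}, this gives $f'(0)\vv$ within $O(\varepsilon/h+h^r)=O(\varepsilon^{1-1/\gamma})$.

For (E), apply the congruence $W_\vv$ to the same inputs. The mean $W_\vv f(t)W_\vv$ has a $(1,\frac58,\frac1{10})$-gap for small $t$. By the Riesz integral, its projector $\Pi(t)$ is holomorphic and bounded in a disc depending only on $\kappa$. First order perturbation theory gives $\Pi'(0)\vv=-\sqrt2(I-\vv\vv^T)f'(0)\vv$, and we interpolate $\Pi(t)\vv$ in the same way.

Each product requested by the algorithm needs at most one product with $E$. So in both cases, with $Q=rq$ products with $E$ and with probability bounded away from zero, we obtain
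\[
\mathbf g=(I-\vv\vv^T)\,\mathcal D(E)\,\vv
\]
with squared error $O(\varepsilon^{2-2/\gamma})$.

\emph{What the products leave unknown.} Condition on the internal randomness. We may assume that the $Q$ vectors multiplied by $E$ are orthonormal. Let $P$ project onto their orthogonal complement. The answers determine $E-PEP$, and given the answers, $PEP$ has the law of $PE'P$ for an independent copy $E'$ of $E$. For one query this follows from orthogonal invariance and the independence of the entries, and the general case follows by induction. So $\mathcal D(E)\vv$ is conditionally Gaussian.

Its component along a unit vector $\y$ has random part $\langle E',B\rangle$, where $B=P\,\mathcal D^*(\y\vv^T)P$. The variance of this component is
\begin{equation}\label{eq:var}
\big(\|B\|_F^2+\tr B^2\big)/n\le2/n .
\end{equation}
For $x\in\Gamma$ let $R_x$ be the right translation, so that $R_x\vv$ is the basis vector $\e_x$. These matrices commute with the $H_i$. Hence
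\[
\mathcal D^*(\e_x\vv^T)=R_x\Sigma,\qquad\frac1n\sum_xR_x\Sigma R_x^T=\mathcal D^*(I/n)=I/n .
\]
For $B_x=PR_x\Sigma P$, using $\Sigma^2\preceq\Sigma$, we have
\[
\|B_x\|_F^2\ge\|\Sigma P\|_F^2-\tr\big((I-P)R_x\Sigma R_x^T\big),\qquad
|\tr B_x^2|\le\|\Sigma^{1/2}PR_x\Sigma^{1/2}\|_F^2=\tr\big(P\Sigma P\,R_x\Sigma R_x^T\big).
\]
Sum the variances \eqref{eq:var} over $x$, and remove the component along $\vv$. The conditional covariance matrix $V$ of $\mathbf g$ then satisfies $\|V\|\le2/n$ and
\[
\tr V\ge\|\Sigma P\|_F^2-\frac{Q+3}n\ge\sum_{j>Q}\lambda_j(\Sigma)^2-\frac{Q+3}n\ge Q\,(2Q)^{-2-2/\gamma}-\frac{Q+3}n ,
\]
where the last step is Lemma~\ref{lem:tail} at the index $2Q$. Now $Q=O(\varepsilon^{-2+7/\gamma})$, $n\ge\varepsilon^{-6}$ and $(2-7/\gamma)(1+2/\gamma)\le2-3/\gamma$. So $\tr V$ is at least a constant times $\varepsilon^{2-3/\gamma}$.

\emph{Conclusion.} For small $\varepsilon$, the squared error obtained above is below $\frac12\tr V$. By Anderson's inequality, a Gaussian vector is no more likely to lie in a given ball than in the ball of the same radius around its mean. Its squared distance from the mean has expectation $\tr V$ and variance $2\tr V^2\le2\|V\|\tr V$. By Chebyshev's inequality, the conditional probability of such a small error is at most $8\|V\|/\tr V=O(\varepsilon^4)$. This is a contradiction. Since $7/\gamma\le C_1/\log\kappa$ for a suitable $C_1$, the theorem follows.
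\end{proof}

Theorems~\ref{thm:main} and \ref{thm:rand} show that $2$ is the least exponent $\alpha$ for which, at every fixed $\kappa$, problem (P) can be solved in all dimensions with $O(\varepsilon^{-\alpha})$ products. They do not determine the best exponent of $\kappa$.

\end{document}
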